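# A SHORT PROOF OF THE RALPH–SMEERS THEOREM ON RISKY DESIGN GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ralph and Smeers showed that when investors with real valued convex risk measures trade in a complete market for risk, every equilibrium solves a Nash game in which the investors are risk neutral and one further agent chooses the probability density. The converse holds if the risk market has an equilibrium at the chosen investments. We give a short proof in their setting of finitely many scenarios or $L_p$, $1\le p<\infty$. The equivalence comes from a change of variables and needs no convexity or regularity of the costs. We also prove that the game has a solution if the investors' strategy sets are nonempty compact convex subsets of $\mathbb R^n$, each cost is continuous and is convex in its owner's decision, and the further agent's strategy set is nonempty. This takes one finite dimensional fixed point and one subgradient. The chain rule and weak\* fixed point argument of the original proof are not needed, nor are its hypotheses of directional differentiability and closedness.

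**Key words.** risky design equilibrium problem, risky design game, risk measure, complete market, inf convolution

**AMS subject classifications.** 91A15, 91B30, 91B25

## 1. Introduction.

We consider the investment model of Ralph and Smeers [13]. Each of $N$ agents chooses a design $x_i\in X_i\subset\mathbb R^n$ and incurs an uncertain cost $\Xi_i(x_i,x_{-i})$, which also depends on the designs $x_{-i}$ of the others. Costs lie in a space $\mathcal Z$ of random variables, and agent $i$ values them by a risk measure $r_i:\mathcal Z\to\mathbb R$. The market for risk is complete: any hedge $W_i\in\mathcal Z$ can be bought at the price $\Pi[W_i]$, where $\Pi\in\mathcal Z^*$. Taking $x_{-i}$ and $\Pi$ as given, agent $i$ solves

$$\min_{x_i\in X_i,\ W_i\in\mathcal Z}\ \Pi[W_i]+r_i\big(\Xi_i(x_i,x_{-i})-W_i\big), \tag{1}$$

and the market clears when

$$\sum_{i=1}^N W_i=0. \tag{2}$$

**DEFINITION 1.** *A risky design equilibrium is a triple $(x,W,\Pi)$ that solves (1) for every $i$ and satisfies (2). When each $X_i$ is a single point, so that the costs are fixed endowments, we call $(W,\Pi)$ a risk market equilibrium for those endowments.*

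Write $S(x):=\sum_i\Xi_i(x_i,x_{-i})$ for the total cost. The *system risk function* and its conjugate are

$$v(Z):=\inf\Big\{\sum_i r_i(Y_i):\ Y\in\mathcal Z^N,\ \sum_iY_i=Z\Big\},\qquad v^*(\Pi):=\sup_{Z\in\mathcal Z}\big(\Pi[Z]-v(Z)\big). \tag{3}$$

Let $\mathcal D$ be the set of probability densities at which $v^*<\infty$. Now consider a game without hedging. Each designer is risk neutral and solves

$$\min_{x_i\in X_i}\ \Pi\big[\Xi_i(x_i,x_{-i})\big], \tag{4}$$

while a *system risk agent* solves

$$\min_{\Pi\in\mathcal D}\ v^*(\Pi)-\Pi[S(x)]. \tag{5}$$

**DEFINITION 2.** *The risky design game is the Nash game formed by (4), for $i=1,\dots,N$, and (5).*

The main result of [13] is its Theorem 8. Part 1 says that risky design equilibria solve the game, and that the converse holds when the risk market has an equilibrium at the given designs. Part 2 says that the game has a solution when $\mathcal D$ is closed. Both parts are stated under compactness, convexity, continuity, and directional differentiability assumptions, and part 2 tacitly requires $\mathcal D\neq\emptyset$.

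Our contribution is a simpler proof, which rests on two observations. First, if agent $i$ chooses its hedged cost rather than its hedge, then (1) falls apart into (4) and a problem that does not involve the design. This gives part 1. Second, the designs can be found before the density. We take a fixed point in $\mathbb R^{nN}$, and then obtain $\Pi$ as a subgradient of one auxiliary risk measure. This gives part 2. Differentiability of the costs and closedness of $\mathcal D$ play no role.

Section 2 proves two elementary lemmas. Section 3 proves the main result, Theorem 2, and specializes it to coherent risk measures. The appendix concerns that specialization only.

### 1.1. Earlier proofs and the broader literature.

The proof of part 1 in [13] compares stationarity conditions. These come from a subdifferential chain rule [13, Theorem 6], whose proof interchanges subdifferentiation with integration and includes a weak\* closure argument. Part 2 is proved there by cutting $\mathcal D$ down to a weak\* compact set and applying Nash's theorem in a locally convex space.

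The closest later work that we know treats more specific models. Philpott, Ferris, and Wets [12] and Ferris and Philpott [4] prove welfare theorems for price taking agents with coherent risk measures and finitely many scenarios. Gérard, Leclère, and Philpott [8, Proposition 3] use Karush–Kuhn–Tucker conditions to pass from equilibrium to risk neutrality, for finitely many scenarios and polyhedral risk measures. Competitive and Cournot capacity models are studied in [3]. We know of no other proof in the generality of [13].

Our ingredients are classical. The separation of investment from financing goes back to Fisher [6]. The description of optimal risk sharing by inf convolution and a common subgradient is found in [2, 5, 9]. Summing unilateral deviations is the device of Nikaidô and Isoda [11], which Rosen [15] combined with Kakutani's theorem. Reading a multiplier off a value function is standard perturbation duality [14]. What we add is their combination, in particular the step of forming the Nikaidô–Isoda sum of the *random* costs and applying the system risk measure to it. That step removes the system risk agent from the fixed point problem.

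Apart from elementary convexity, the proof of Theorem 2 quotes only two results.

- **(Hahn–Banach; see [14].)** A continuous convex real valued function on a Banach space has a subgradient at every point.
- **(Kakutani [10].)** Let $X$ be a nonempty compact convex subset of a Euclidean space. If $\Phi$ maps points of $X$ to nonempty convex subsets of $X$ and has a closed graph, then $\bar x\in\Phi(\bar x)$ for some $\bar x\in X$.

### 1.2. Notation.

The space $\mathcal Z$ is $\mathbb R^K$ or $L_p(\Omega,\mathcal F,\mu)$, where $1\le p<\infty$ and $0<\mu(\Omega)<\infty$. We write $\preceq$ for its almost everywhere order, $\mathbb 1$ for the constant one, and $\zeta[Z]$ for the action of $\zeta\in\mathcal Z^*$. The set of probability densities is

$$\mathcal P:=\{\zeta\in\mathcal Z^*:\ \zeta[\mathbb 1]=1,\ \ \zeta[Z]\ge0\text{ for all }Z\succeq0\}.$$

For $\Pi\in\mathcal P$, the number $\Pi[Z]$ is the expectation of $Z$. For $f:\mathcal Z\to\mathbb R$, the subdifferential $\partial f(Z)$ is the set of $\zeta\in\mathcal Z^*$ such that $Z$ minimizes $f-\zeta$. We put $X:=X_1\times\dots\times X_N$. Our $v$ and $\mathcal D$ are the $v^r$ and $\mathcal D^r$ of [13].

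## 2. Tools for risk measures and system risk.

Both lemmas in this section are known. We include their short proofs.

### 2.1. Risk measures.

**DEFINITION 3** ([1, 7]). *A risk measure is a function $r:\mathcal Z\to\mathbb R$ that is convex, is monotone with respect to $\preceq$, and satisfies $r(Z+\alpha\mathbb 1)=r(Z)+\alpha$ for all $\alpha\in\mathbb R$ (translation invariance). It is coherent if it is also positively homogeneous.*

**LEMMA 1** (see [16]). *A risk measure $r$ is continuous, and $\emptyset\ne\partial r(Z)\subset\mathcal P$ for every $Z$.*

*Proof.* We use the usual argument for positive functionals on a Banach lattice. By passing to subsequences, it suffices to show that $r(Z+Z_k)\to r(Z)$ when $\|Z_k\|\le4^{-k}$. Put $U:=\sum_k2^k|Z_k|\in\mathcal Z$. Monotonicity gives

$$r(Z-2^{-k}U)\le r(Z+Z_k)\le r(Z+2^{-k}U).$$

Both bounds tend to $r(Z)$, because $t\mapsto r(Z+tU)$ is finite and convex on $\mathbb R$. So $r$ is continuous and has a subgradient at $Z$.

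Any $\zeta\in\partial r(Z)$ satisfies $\zeta[Y]\le r(Z+Y)-r(Z)$ for all $Y$. Taking $Y\preceq0$ and then $Y=\pm\mathbb 1$ shows that $\zeta\in\mathcal P$. □

### 2.2. The system risk function.

**LEMMA 2.** *Let $r_1,\dots,r_N$ be risk measures. Exactly one of the following holds.*

1. *$v\equiv-\infty$ and $\mathcal D=\emptyset$.*
2. *$v$ is a risk measure and $\mathcal D\neq\emptyset$. In this case, for every $Z\in\mathcal Z$, the minimum of $v^*(\Pi)-\Pi[Z]$ over $\Pi\in\mathcal D$ is $-v(Z)$, and the set of minimizers is $\partial v(Z)$.*

*Proof.* The value $v(Z)$ is the infimum over $Y_2,\dots,Y_N$ of

$$r_1\Big(Z-\sum_{i\ge2}Y_i\Big)+\sum_{i\ge2}r_i(Y_i).$$

This expression is jointly convex, and it is monotone and translation invariant in $Z$. Hence $v:\mathcal Z\to[-\infty,\infty)$ is convex, monotone, and translation invariant.

If $v(Z)=-\infty$ for some $Z$, then $v(Z')\le\frac12v(Z)+\frac12v(2Z'-Z)=-\infty$ for every $Z'$. So $v^*\equiv\infty$, which is case 1.

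Otherwise $v$ is a risk measure. By the definition of $v^*$, we have $v^*(\Pi)-\Pi[Z]\ge-v(Z)$, with equality exactly when $\Pi\in\partial v(Z)$. By Lemma 1 such $\Pi$ exist and lie in $\mathcal P$, and hence in $\mathcal D$. □

## 3. Risky design equilibria and the associated Nash game.

Section 3.1 lists the assumptions. Section 3.2 gives the fixed point argument, which works for any risk measure. Section 3.3 contains the main result.

### 3.1. Modeling assumptions.

**Risk assumptions.**

1. $\mathcal Z$ is as in section 1.2.
2. Each $r_i:\mathcal Z\to\mathbb R$ is a risk measure.

**Design assumptions.**

1. Each $X_i\subset\mathbb R^n$ is nonempty, compact, and convex.
2. Each $\Xi_i:X\to\mathcal Z$ is continuous.
3. For each $i$ and $x_{-i}$, the cost $\Xi_i(\cdot,x_{-i})$ is convex on $X_i$ in every scenario.

These are the assumptions of [13, section 3.1], with directional differentiability left out.

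### 3.2. A fixed point in the design variables.

**THEOREM 1.** *Let the design assumptions hold, and let $\rho$ be a risk measure on $\mathcal Z$. Then there exist $\bar x\in X$ and $\Pi\in\partial\rho(S(\bar x))$ such that each $\bar x_i$ minimizes $\Pi[\Xi_i(\cdot,\bar x_{-i})]$ over $X_i$.*

*Proof.* For $x,y\in X$ put

$$F(y,x):=\sum_i\Xi_i(y_i,x_{-i}),$$

so that $F(x,x)=S(x)$. The map $F(\cdot,x)$ is convex with respect to $\preceq$, and $\rho$ is monotone and convex. Therefore $\rho(F(y,x)+Z)$ is convex in $(y,Z)$ for each $x$. It is continuous in $(y,x,Z)$ by Lemma 1.

*The designs.* The map

$$\Phi(x):=\operatorname*{argmin}_{y\in X}\ \rho(F(y,x))$$

thus has nonempty convex values and a closed graph. Kakutani's theorem gives $\bar x\in\Phi(\bar x)$. Write $\bar S:=S(\bar x)$.

*The density.* Define

$$h(Z):=\min_{y\in X}\ \rho\big(F(y,\bar x)+Z\big).$$

This function is real valued because $X$ is compact. It is convex because it is a partial minimum of a jointly convex function. It inherits monotonicity and translation invariance from $\rho$. So $h$ is a risk measure, and Lemma 1 provides $\Pi\in\partial h(0)$. Since $\bar x\in\Phi(\bar x)$ we have $h(0)=\rho(\bar S)$, and hence

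$$\rho\big(F(y,\bar x)+Z\big)\ \ge\ \rho(\bar S)+\Pi[Z]\qquad\text{for all }y\in X,\ Z\in\mathcal Z. \tag{6}$$

Taking $y=\bar x$ in (6) gives $\Pi\in\partial\rho(\bar S)$. Taking instead $Z=\bar S-F(y,\bar x)$ gives $\Pi[F(y,\bar x)-\bar S]\ge0$ for all $y\in X$. For $y=(y_i,\bar x_{-i})$ this reads

$$\Pi\big[\Xi_i(y_i,\bar x_{-i})-\Xi_i(\bar x_i,\bar x_{-i})\big]\ge0,$$

as required. □

### 3.3. Equivalence with a Nash game and existence of solutions.

**THEOREM 2.** *Let the risk assumptions hold.*

1. *Let the sets $X_i$ and the maps $\Xi_i:X\to\mathcal Z$ be arbitrary. For $x\in X$, $W\in\mathcal Z^N$, and $\Pi\in\mathcal Z^*$, consider the following statements.*

   *A. $(x,W,\Pi)$ is a risky design equilibrium.*

   *B. $(x,\Pi)$ solves the risky design game.*

   *C. $\sum_iW_i=0$ and $\sum_ir_i\big(\Xi_i(x)-W_i\big)=v(S(x))$.*

   *Then A holds if and only if B and C both hold. In particular A implies B, and B implies A for some $W$ if there is a risk market equilibrium for the endowments $\Xi_1(x),\dots,\Xi_N(x)$.*

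2. *Under the design assumptions, the risky design game has a solution if and only if $\mathcal D\ne\emptyset$.*

*Proof.* *Part 1.* Replace agent $i$'s variable $W_i$ by its hedged cost

$$Y_i:=\Xi_i(x_i,x_{-i})-W_i.$$

The market is complete, so $(x_i,W_i)\mapsto(x_i,Y_i)$ is a bijection of $X_i\times\mathcal Z$ onto itself. The objective of (1) becomes

$$\Pi\big[\Xi_i(x_i,x_{-i})\big]+\big(r_i(Y_i)-\Pi[Y_i]\big).$$

The first term depends only on $x_i$ and the second only on $Y_i$. Also, the $Y_i$ separately minimize the functions $r_i-\Pi$ exactly when they jointly minimize their sum. So A is equivalent to the conjunction of

- (a) each $x_i$ solves (4);
- (b) $\sum_iY_i=S(x)$, and $Y$ minimizes $\sum_ir_i(Y_i)-\Pi\big[\sum_iY_i\big]$ over $\mathcal Z^N$.

Carry out the minimization in (b) in two stages: first over lists with a given sum $Z$, which yields $v(Z)-\Pi[Z]$, and then over $Z$. This shows that (b) holds if and only if $Y$ attains the infimum defining $v(S(x))$ and $S(x)$ minimizes $v-\Pi$.

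The first of these conditions is C. Given C, the value $v(S(x))$ is finite, so case 2 of Lemma 2 applies. The second condition, $\Pi\in\partial v(S(x))$, then says that $\Pi$ solves (5). Together with (a), this is B. Thus A is equivalent to B and C.

Finally, suppose that B holds and that $(W,\Pi')$ is a risk market equilibrium for the endowments $\Xi_i(x)$. Applying A $\Rightarrow$ C with the strategy sets $\{x_i\}$ shows that $W$ satisfies C. Statement C does not involve the price, so $(x,W,\Pi)$ satisfies A.

*Part 2.* If $\mathcal D=\emptyset$, then (5) has no solution. Otherwise $v$ is a risk measure by Lemma 2, and we apply Theorem 1 with $\rho=v$. The resulting pair $(\bar x,\Pi)$ solves (4) for every $i$. Since $\Pi\in\partial v(S(\bar x))$, it also solves (5), by Lemma 2. □

*Remark 1.* Theorem 2 contains [13, Theorem 8]. The condition $\mathcal D\ne\emptyset$ is not printed in that statement. It is in force there, however, because [13, section 3.3] treats $v$ as a risk measure, and Lemma 2 shows the two conditions to be equivalent. It cannot be omitted: if $r_1$ and $r_2$ are the two coordinate functions on $\mathbb R^2$, then $\mathcal D$ is empty and therefore closed.

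*Remark 2.* Dropping closedness admits new cases even with two scenarios. For $N=1$ and

$$r_1(Z)=\sup_{0<t\le1}\{tZ_1+(1-t)Z_2+\log t\},$$

we have $\mathcal D=\{(t,1-t):0<t\le1\}$.

We close with the coherent case, the subject of [13, Corollary 2]. The *risk set* of a coherent $r_i$ is

$$\mathcal D_i:=\partial r_i(0)=\{\zeta\in\mathcal Z^*:\zeta[Z]\le r_i(Z)\text{ for all }Z\}\subset\mathcal P.$$

**COROLLARY 1.** *Let the risk assumptions hold, let each $r_i$ be coherent, and suppose $\mathcal D_0:=\bigcap_i\mathcal D_i\ne\emptyset$.*

1. *We have $\mathcal D=\mathcal D_0$ and $v(Z)=\max_{\Pi\in\mathcal D_0}\Pi[Z]$. Problem (5) is the maximization of $\Pi[S(x)]$ over $\mathcal D_0$.*
2. *Suppose also that one of the following holds:*

   *(i) each $\mathcal D_i$ is the convex hull of finitely many densities;*

   *(ii) $\mathcal D_0$ has interior relative to $\mathcal P$, and $\mathcal Z$ is $\mathbb R^K$ or $L_p$ with $1<p<\infty$.*

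   *Then $(x,\Pi)$ solves the game if and only if $(x,W,\Pi)$ is a risky design equilibrium for some $W$. Under the design assumptions, both problems have solutions.*

*Proof.* From (3),

$$v^*(\Pi)=\sum_i\sup_{Y_i}\big(\Pi[Y_i]-r_i(Y_i)\big).$$

By homogeneity, the $i$th term is $0$ on $\mathcal D_i$ and $\infty$ elsewhere. Part 1 now follows from Lemma 2. Under (i) or (ii), the infimum defining $v$ is always attained (Lemma 3 in the appendix). So C can be satisfied at every $x$, and part 2 follows from Theorem 2. □

*Remark 3.* As printed, [13, Corollary 2] also allows $p=1$ in (ii). Example 1 in the appendix shows that the conclusion can fail in that case. Theorem 2 is unaffected and holds for $p=1$.

## Appendix A. Attainment in the coherent case.

**LEMMA 3.** *Under the hypotheses of Corollary 1, part 2, the infimum defining $v(Z)$ in (3) is attained for every $Z$.*

*Proof.* Assume (i). We use linear programming, as in [13, Theorem 5]. Part 1 of Corollary 1 with $N=1$ shows that $r_i=\max_j\Pi_{ij}$ for finitely many densities $\Pi_{ij}$. Subject to $\sum_iY_i=Z$, the numbers $\Pi_{ij}[Y_i]$ range over an affine subspace of a Euclidean space. Thus $v(Z)$ is the value of a feasible, finite dimensional linear program. This value is finite and is therefore attained.

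Assume (ii), and let $\Pi_0$ be interior to $\mathcal D_0$ relative to $\mathcal P$. For a sufficiently small $\delta>0$,

$$(1-\delta g[\mathbb 1])\Pi_0+\delta g\in\mathcal D_0\qquad\text{for all }g\in\mathcal Z^*\text{ with }g\succeq0,\ \|g\|\le1.$$

Taking the supremum over $g$ gives $r_i(Y_i)\ge\delta\|Y_i^+\|$ whenever $\Pi_0[Y_i]=0$, where $Y_i^+$ is the positive part of $Y_i$.

By translation invariance we may assume $\Pi_0[Z]=0$ and restrict (3) to lists with $\Pi_0[Y_i]=0$ for all $i$. Along a minimizing sequence each $Y_i^+$ is then bounded in norm. So is each $Y_i$, because

$$Z-\sum_{j\ne i}Y_j^+\preceq Y_i\preceq Y_i^+.$$

By reflexivity a subsequence converges weakly. Its limit is feasible, and it is optimal because continuous convex functions are weakly lower semicontinuous. □

*Example 1.* Give $\Omega=\{*,0,1,2,\dots\}$ a probability $\mu$ with positive masses, and let $\mathcal Z=L_1$. Define a bounded linear surjection $T:\mathcal Z\to\ell_1$ by $(TZ)_k=\mu_k(Z_k-Z_*)$ for $k\ge0$. The norms

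$$q_1(u)=3|u_0|+\sum_{k\ge1}\Big(1+\frac1k\Big)|u_k|,\qquad q_2(u)=3\Big|\sum_{k\ge0}u_k\Big|+\sum_{k\ge1}|u_k|$$

both lie between $\frac12\|u\|$ and $4\|u\|$. Choose $\delta>0$ such that $\delta q_i(TZ)\le\|Z\|$ for all $Z$ and $i=1,2$, and put

$$r_i(Z):=\mathbb E_\mu[Z]+\delta q_i(TZ).$$

Each $r_i$ is sublinear, translation invariant, and nonpositive on $\{Z\preceq0\}$, so it is coherent. Since $\|TZ\|=\|Z-Z_*\mathbb 1\|$, every $\Pi\in\mathcal P$ with $\|\Pi-\mathbb 1\|_\infty\le\delta/2$ lies in $\mathcal D_0$. Thus $\mathcal D_0$ has interior relative to $\mathcal P$.

Let $e_k$ denote the unit vectors of $\ell_1$, and take $Z$ with $TZ=e_0$. Writing $u=TY_1$ in (3) gives

$$v(Z)=\mathbb E_\mu[Z]+\delta\inf_{u\in\ell_1}\Big\{3|u_0|+\sum_{k\ge1}\Big(2+\frac1k\Big)|u_k|+3\Big|1-\sum_{k\ge0}u_k\Big|\Big\}.$$

The expression in braces is strictly larger than $2\big(\|u\|+|1-\sum_ku_k|\big)\ge2$. It equals $2+1/k$ at $u=e_k$, so the infimum is not attained. By Theorem 2, with constant costs that sum to $Z$, the game has a solution but there is no risky design equilibrium.
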